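# Least-square regularized regression with noise-free non-iid sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** A function in a reproducing kernel Hilbert space is observed without noise along a polynomially strongly mixing sequence whose marginal distributions converge in the dual of a Hölder space. We determine the optimal capacity independent learning rates in the kernel norm, in $L^2$ and at a point. The least-square regularized algorithm is always optimal in the kernel norm. In $L^2$ it attains the optimal power if and only if the regularity index $r$ and the mixing index $b$ satisfy $r\le 1+1/(2b)$. Beyond this threshold, every choice of the regularization parameter loses a power of the sample size. An iterated scheme with no tuning parameter attains all three optimal powers. Its analysis rests on a dimension-free Schatten norm inequality for empirical operators under strong mixing.

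*MSC:* 68T05, 62J02

*Keywords:* Noise-free regression; Strong mixing condition; Non-identical distributions; Kernel interpolation; Minimax rates

## 1. Introduction and main results

This paper is about learning from exact function values when the sampling points are dependent and their distributions drift.

Let $(X,d)$ be a compact metric space and $K$ a Mercer kernel on $X$ with $K(x,x)\le1$. Write $\mathscr H_K$ for its reproducing kernel Hilbert space and $K_x=K(x,\cdot)$. We observe $\mathbf z=\{(x_i,y_i)\}_{i=1}^m$, where $y_i=f_\rho(x_i)$ and $f_\rho\in\mathscr H_K$. The least-square regularized algorithm is

$$f_{\mathbf z,\lambda}=\arg\min_{f\in\mathscr H_K}\Big\{\frac1m\sum_{i=1}^m(f(x_i)-y_i)^2+\lambda\|f\|_K^2\Big\}.\tag{1.1}$$

Its limit $f_{\mathbf z,0}$ as $\lambda\to0$ is the interpolant of minimal norm.

Pan and Xiao (2009) analysed (1.1) for strongly mixing samples with converging marginals. For fast mixing, their $\|\cdot\|_K$-rate is better than the iid rate of Smale and Zhou (2007). The gain comes from the proof of their Proposition 3: in their (3.6) and in the evaluation of $I_1$, the output $y$ is replaced by $f_\rho(x)$ inside a square. This drops the conditional variance, so the argument is one about noise-free outputs.

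The noise-free case arises whenever a deterministic function is evaluated along a simulated trajectory, and it raises a question. *With no noise to average out, what do dependence and drift cost, and is (1.1) still the right algorithm?*

Fix $0<s\le1$ and $a\ge2$. Throughout the paper,

$$\tfrac12<r\le\tfrac32,\qquad 0<b<\infty,\qquad \gamma=\frac b{b+1}.$$

**Definition 1.** Let $\alpha(k)$ be the supremum of $|P(A\cap B)-P(A)P(B)|$ over $j\ge1$, $A\in\sigma(x_i:i\le j)$ and $B\in\sigma(x_i:i\ge j+k)$. The *mixing condition* is

$$\alpha(k)\le ak^{-b},\qquad k\ge1.\tag{1.2}$$

Stationarity is not assumed.

**Definition 2.** Let $\rho_X^{(i)}$ be the law of $x_i$. Equip $C^s(X)$ with the sum of the supremum norm and the Hölder seminorm. The *drift condition* is that, for a probability measure $\rho_X$,

$$\|\rho_X^{(i)}-\rho_X\|_{(C^s(X))^*}\le ai^{-\gamma},\qquad i\ge1.\tag{1.3}$$

**Definition 3.** Let $L_{K,\rho_X}$ be the integral operator of $K$ on $L^2_{\rho_X}$. The class $\mathcal P(r,b)$ consists of all problems $(X,K,\rho_X,\{x_i\},f_\rho)$ satisfying (1.2), (1.3), the *kernel condition* $\|K_x-K_{x'}\|_K\le a\,d(x,x')^s$, and the *regularity condition*

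$$f_\rho=L_{K,\rho_X}^rg_\rho\ \text{ in }\mathscr H_K,\qquad\|g_\rho\|_{L^2_{\rho_X}}\le1.\tag{1.4}$$

An algorithm may use $X$, $K$ and $\mathbf z$, but not $\rho_X$.

**Remark 1.** Up to normalization, these conditions follow from those of Pan and Xiao (2009), who assume exponential convergence in (1.3) as in Smale and Zhou (2009). Polynomial convergence was considered by Hu and Zhou (2009).

We begin with the kernel norm.

**Theorem 1.** *For every problem in $\mathcal P(r,b)$, $m\ge2$ and $0\le\lambda\le m^{-\gamma}$,*

$$\mathbb E\|f_{\mathbf z,\lambda}-f_\rho\|_K\le Cm^{-\min\{(r-1/2)\gamma,\,1/2\}},\tag{1.5}$$

*with an extra factor $\sqrt{\log m}$ when $r=1+1/(2b)$. The constant depends only on $a,r,b$.*

The powers in Pan and Xiao (2009) are $b(r-\frac12)/(2br+1)$ for $b\ge1$ and $b(r-\frac12)/(2r+1)$ for $b<1$. The power in (1.5) is strictly larger in all cases.

For other losses we need another algorithm. Put $J=\lceil\sqrt{\log m}\rceil$, $n=\lfloor m/(2J+2)\rfloor$, $\lambda_j=n^{-j/J}$ and $I_j=\{(2j-1)n+1,\dots,2jn\}$. Starting from $F_0=0$, define

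$$F_j=\arg\min_{f\in\mathscr H_K}\Big\{\frac1n\sum_{i\in I_j}(f(x_i)-y_i)^2+\lambda_j\|f-F_{j-1}\|_K^2\Big\},\qquad 1\le j\le J+1,\tag{1.6}$$

and output $\hat f=F_{J+1}$. This is nonstationary iterated Tikhonov regularization (Hanke and Groetsch, 1998) with fresh data at each step, as in minibatch proximal methods (Wang et al., 2017). It uses neither $r$ nor $b$.

**Definition 4.** An algorithm *attains the power $e$* for a loss if, for every $\eta>0$, the probability that the loss exceeds $m^{-e+\eta}$ tends to zero uniformly over $\mathcal P(r,b)$. For the error at a fixed point $x$, we also require this convergence to be uniform in $x$.

**Theorem 2.** *Algorithm (1.6) attains the powers*

$$\min\{(r-\tfrac12)\gamma,\tfrac12\},\qquad\min\{r\gamma,1\},\qquad(r-\tfrac12)\gamma\tag{1.7}$$

*for the error in $\|\cdot\|_K$, in $\|\cdot\|_{L^2_{\rho_X}}$ and at a point, respectively.*

**Theorem 3.** *Let $e$ be one of the powers (1.7). There is $c>0$ such that, for every $m$ and every algorithm, the corresponding loss is at least $cm^{-e}$ with probability at least $\frac14$ on some problem in $\mathcal P(r,b)$. The problem can be chosen with identical marginals. It can also be chosen with independent samples.*

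So the two departures from iid sampling have an exact exchange rate: mixing of order $k^{-b}$ costs the same as drift of order $i^{-b/(b+1)}$. In particular, if (1.3) is assumed with another exponent $\gamma'>0$, the optimal powers are (1.7) with $\min\{\gamma,\gamma'\}$ in place of $\gamma$.

The last theorem shows that the change of algorithm is necessary.

**Theorem 4.** (a) *In $L^2_{\rho_X}$, the interpolant $f_{\mathbf z,0}$ attains the power $\min\{r\gamma,(1+\gamma)/2\}$ and no larger one. This is the optimal power when $r\le1+1/(2b)$.*

(b) *Let $r>1+1/(2b)$ and $\theta=b(r-1)$. For all large $m$ there is a problem in $\mathcal P(r,b)$, with identical marginals, on which with probability at least $\frac12$*

$$\inf_{\lambda\ge0}\|f_{\mathbf z,\lambda}-f_\rho\|_{L^2_{\rho_X}}\ge c\,m^{-1+\frac1{(b+1)(1+2\theta)}}.\tag{1.8}$$

We have $r\gamma=1-(1-\theta)/(b+1)$, and $1/(1+2\theta)>\max\{1-\theta,0\}$ for $\theta>\frac12$. Hence (1.8) is polynomially slower than the optimal rate, even if an oracle chooses $\lambda$.

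For example, take $r=\frac32$ and $b=2$. The $L^2$ power in Pan and Xiao (2009) is $\frac14$. Interpolation attains $\frac56$, no choice of $\lambda$ exceeds $\frac89$, and (1.6) attains $1$. For iid samples this gap disappears (Remark 3).

For noisy strongly mixing samples, (1.1) was studied by Sun and Wu (2010) and Sun and Lin (2022). There the capacity independent $L^2$ power cannot exceed $r/(2r+1)$. Noise-free iid sampling was treated by Jun et al. (2019) for $r\le\frac12$, and by Berthier et al. (2020) and Long et al. (2024) under further assumptions on the features or the spectrum. Nagaraj et al. (2020) showed that the mixing time slows down noise-free linear regression on finite-dimensional Markov data.

Our main tool is Proposition 3. Matrix concentration inequalities are known under geometric $\beta$-mixing (Banna et al., 2016) and geometric $\tau$-mixing (Han and Li, 2020). They use couplings, which strong mixing does not provide independently of the dimension.

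**Remark 2.** Theorems 2 and 4(a) hold in probability and allow a factor $m^\eta$. The lower bounds are capacity independent, so a particular smooth kernel may admit faster rates. We do not determine the exact power of (1.1) with the best $\lambda$ when $r>1+1/(2b)$.

## 2. Bounding the approximation error and the drift

Write $u=r-\frac12$, $u^*=\frac12+\frac1{2b}$ and $p=b+1$. Constants $C$ depend only on $a,r,b$ and on auxiliary exponents such as $\eta$.

For an interval $I$ of $n$ positive integers, define operators on $\mathscr H_K$ by

$$L=\int K_x\otimes K_x\,d\rho_X,\qquad L_i=\int K_x\otimes K_x\,d\rho_X^{(i)},\qquad T_I=\frac1n\sum_{i\in I}K_{x_i}\otimes K_{x_i}.$$

They are positive with trace at most $1$. We have $\|f\|_{L^2_{\rho_X}}=\|L^{1/2}f\|_K$, and (1.4) says that $f_\rho=L^u\varphi$ with $\|\varphi\|_K\le1$. With the length $n$ we associate

$$\varepsilon=n^{-\gamma},\qquad\text{so that}\qquad\varepsilon^p=n^{-b},\quad\varepsilon^{1+1/b}=n^{-1},\quad\varepsilon^{u^*}=n^{-1/2}.\tag{2.1}$$

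For operators, $\|\cdot\|$ is the operator norm, $\|\cdot\|_q$ is the Schatten norm, and scalars stand for multiples of the identity. We write $S_+$ for the positive part of a self-adjoint $S$. The functional $\operatorname{tr}S_+$ is monotone and subadditive, being the supremum of $\operatorname{tr}(PS)$ over finite rank projections $P$.

For algorithm (1.6), put

$$T_j=T_{I_j},\qquad A_j=\lambda_j(T_j+\lambda_j)^{-1},\qquad B_j=A_{J+1}A_J\cdots A_{j+1}.$$

Since the outputs are exact, $f_\rho-F_j=A_j(f_\rho-F_{j-1})$. Thus $f_\rho-\hat f=B_0f_\rho$. Starting from $h_0=f_\rho$, define

$$h_j=\lambda_j(L+\lambda_j)^{-1}h_{j-1},\qquad g_j=h_j/\lambda_j,\qquad\xi_j=(L-T_j)g_j.$$

The resolvent identity gives $A_jh_{j-1}-h_j=A_j\xi_j$. Telescoping up to $k=\lfloor\gamma J\rfloor$, we obtain the error decomposition

$$f_\rho-\hat f=B_kh_k+\sum_{j=1}^kB_jA_j\xi_j.\tag{2.2}$$

For large $m$ we have $1\le k<J$ and $\varepsilon\le\lambda_k\le n^{1/J}\varepsilon$.

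### 2.1. Approximation error

**Proposition 1.** *For $j\ge1$, $\|h_j\|_K\le\lambda_j^u$ and $\|L^{1/2}h_j\|_K\le\lambda_{j-1}^{1/2}\lambda_j^u$.*

**Proof.** The factors defining $h_j$ are commuting contractions, and $\|\lambda(L+\lambda)^{-1}L^t\|\le\lambda^t$ for $0\le t\le1$. Pair the $j$th factor with $L^u$ and the preceding one with $L^{1/2}$. For $j=1$, use $\|L^{1/2}\|\le1=\lambda_0$. □

### 2.2. Drift

We need the drift in trace norm.

**Proposition 2.** *We have $\|L_i-L\|_1\le Ci^{-\gamma}$. Consequently $\frac1n\sum_{i\in I}\|L_i-L\|_1\le C\varepsilon$, and $\|L_i-L\|_1\le C\varepsilon$ for $i\ge n$.*

**Proof.** If $\|B\|\le1$, the function $x\mapsto\langle K_x,BK_x\rangle_K$ has $C^s$ norm at most $1+2a$. Its integral against $\rho_X^{(i)}-\rho_X$ is $\operatorname{tr}(B(L_i-L))$. Apply (1.3) and take the supremum over $B$. The averaged bound uses $\gamma<1$. □

## 3. Comparing empirical and integral operators

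Dependence enters the upper bounds only through the following inequality of Dehling and Philipp (1982).

**Lemma 1.** *Let $\xi,\zeta$ take values in a separable Hilbert space, and let $\alpha$ be the strong mixing coefficient between the $\sigma$-fields they generate. If $q_1,q_2,q_3\in[1,\infty]$ and $\sum1/q_i=1$, then*

$$|\mathbb E\langle\xi,\zeta\rangle-\langle\mathbb E\xi,\mathbb E\zeta\rangle|\le15\,\alpha^{1/q_3}\|\xi\|_{L^{q_1}}\|\zeta\|_{L^{q_2}}.$$

The next lemma follows the method of Ahlswede and Winter (2002). We replace their exponential by a function with bounded derivative, so that Lemma 1 can be applied at each step.

**Lemma 2.** *Cut an interval of at most $Nl$ integers into consecutive pieces $V_1,\dots,V_N$ of length $l$, the last nonempty piece being possibly shorter. Let $U_j$ be a positive operator determined by $\{x_i:i\in V_j\}$, with $\|U_j\|\le\tau$ and $\operatorname{tr}U_j\le l$. Let $S$ be either $\sum_j(U_j-2\mathbb EU_j)$ or $\sum_j(\mathbb EU_j-2U_j)$. Then for $\ell>0$,*

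$$\mathbb E\operatorname{tr}(S-8\ell\tau)_+\le6Nl\big(e^{-\ell}+15\sqrt N\,\alpha(l)\big).\tag{3.1}$$

**Proof.** Compression by a finite rank projection preserves the hypotheses. By Fatou's lemma it is therefore enough to treat matrices.

Let $Z_j$ be the $j$th summand of $S$ divided by $4\tau$. Then $\|Z_j\|\le\frac12$ and $\|Z_j\|_1\le w:=3l/(4\tau)$. In both cases

$$\mathbb EZ_j=-\frac{\mathbb EU_j}{4\tau},\qquad\mathbb EZ_j^2\le\frac{4\,\mathbb EU_j^2}{16\tau^2}\le\frac{\mathbb EU_j}{4\tau}.$$

For $|z|\le\frac12$ we have $e^z\le1+z+z^2$ and $(e^z-1)^2\le|z|$. Hence

$$\mathbb Ee^{Z_j}\le1,\qquad\|e^{Z_j}-1\|_2\le\sqrt w.\tag{3.2}$$

Put $\beta=e^{-\ell}$ and $\psi(z)=\log(1-\beta+\beta e^z)$. This function is increasing and convex, with $\psi(0)=0$ and $|\psi'(z)-\beta|\le\min\{1,|z|\}$.

For symmetric matrices $H$ and $Z$, the eigenvalues of $H+Z$ are majorized by those of $\log(e^{H/2}e^Ze^{H/2})$. This is the majorization form of the Golden–Thompson inequality (Bhatia, 1997, Section IX.3). Convexity of $\psi$, followed by concavity of $\log\det$ at the matrix $1-\beta+\beta e^H$, gives

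$$\begin{aligned}\operatorname{tr}\psi(H+Z)&\le\log\det\big(1-\beta+\beta e^{H/2}e^Ze^{H/2}\big)\\&\le\operatorname{tr}\psi(H)+\operatorname{tr}\big[\psi'(H)(e^Z-1)\big].\end{aligned}\tag{3.3}$$

Take $Z=Z_j$, and let $H$ be the sum of the earlier $Z_i$ whose indices have the same parity as $j$. Then $\|\psi'(H)-\beta\|_2^2\le\|H\|_1\le Nw$. Apply Lemma 1 in the Hilbert–Schmidt space, noting that subtracting the constant $\beta$ does not change a covariance. By (3.2), the last term of (3.3) has expectation at most

$$\operatorname{tr}\big[\mathbb E\psi'(H)\,(\mathbb Ee^{Z_j}-1)\big]+15\alpha(l)\sqrt N\,w\le15\alpha(l)\sqrt N\,w.$$

Since $\psi(z)\ge\max\{z-\ell,\beta z\}$, we have $(z-\ell)_+\le\psi(z)+\beta|z|$. So the full sum $H$ over either parity satisfies

$$\mathbb E\operatorname{tr}(H-\ell)_+\le Nw\big(\beta+15\sqrt N\alpha(l)\big).$$

Multiply by $4\tau$ and add the two parities. □

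**Proposition 3.** *Let $I$ be an interval of $n$ integers with $\min I\ge n$. Let $R$ be either $(T_I-3L)_+$ or $(L-3T_I)_+$. For every $\eta>0$,*

$$\mathbb E\|R\|_p^p\le Cn^\eta\varepsilon^p.\tag{3.4}$$

**Proof.** Since $\operatorname{tr}R\le1$, we may assume that $n$ is large. Put $N=\lceil n^{\eta'}\rceil$ with $\eta'>0$ small, and $\ell=b\log n\ge1$. Fix $t\in[N/n,1]$ and set $q=nt/N\ge1$. We estimate the number $\nu(t)$ of eigenvalues of $R$ exceeding $t$.

*Step 1: normalization.* Let $D_i=(|L_i-L|-t/6)_+$ for $i\in I$. By Proposition 2 and (2.1),

$$\pm(L_i-L)\le\frac t6+D_i,\qquad\operatorname{tr}D_i\le(6/t)^b\|L_i-L\|_p^p\le Cq^{-b}.\tag{3.5}$$

Let $W=t^{1/2}(L+t)^{-1/2}$, an invertible contraction with $WLW\le t$. For an interval $V\subset I$, put $Y_V=\sum_{i\in V}W(K_{x_i}\otimes K_{x_i})W$. Then $\operatorname{tr}Y_V\le|V|$. If $|V|\le2n/N$, (3.5) gives

$$\mathbb EY_V\le4q+D_V,\qquad\text{where }D_V\ge0,\quad\operatorname{tr}D_V\le C|V|q^{-b}.\tag{3.6}$$

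*Step 2: induction over block lengths.* Let $l_j=\lceil n/N^j\rceil$, and let $j_*$ be the least $j\ge1$ with $l_j\le q$. Then $j_*\le\lceil1/\eta'\rceil$. Moreover $l_j\ge q/N$ for $j\le j_*$, and $N^jl_j\le2n$ for $j<j_*$. For $1\le j\le j_*$ define

$$\tau_j=q(16\ell)^{j_*-j},\qquad\Delta_j=\max_{|V|\le l_j}\mathbb E\operatorname{tr}(Y_V-\tau_j)_+.$$

Clearly $\Delta_{j_*}=0$.

Let $1\le j<j_*$ and $|V|\le l_j$. Cut $V$ into pieces $V_1,\dots,V_N$ of length $l_{j+1}$, and put $U_i=Y_{V_i}-(Y_{V_i}-\tau_{j+1})_+$. Then

$$Y_V=\sum_i(Y_{V_i}-\tau_{j+1})_++\sum_i(U_i-2\mathbb EU_i)+2\sum_i\mathbb EU_i.$$

Apply Lemma 2 to the second sum and (3.6) to the third. Since $8\ell\tau_{j+1}+8q\le\tau_j$, we find

$$\Delta_j\le N\Delta_{j+1}+CN^{b+3/2}l_jq^{-b}.$$

Iteration yields $N\Delta_1\le CN^{b+3/2}nq^{-b}$.

*Step 3: the whole interval.* Let $S$ be $Y_I-2\mathbb EY_I$ or $\mathbb EY_I-2Y_I$. Cut $I$ into pieces of length $l_1$ and truncate at $\tau_1$ as above. This changes $S$ by an operator of expected trace norm at most $3N\Delta_1$. Lemma 2 then gives

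$$\mathbb E\operatorname{tr}(S-8\ell\tau_1)_+\le CN^{b+3/2}nq^{-b}.$$

For large $n$, uniformly in $t$, we have $8\ell\tau_1\le(16\ell)^{j_*}nt/N\le nt/12$. Hence the expected number of eigenvalues of $S$ above $nt/6$ is at most $CN^{b+3/2}q^{-b}/t$.

Write $\bar L=\mathbb ET_I$. Undoing the normalization, we see that the respective inequality

$$T_I-2\bar L\le(L+t)/6\qquad\text{or}\qquad\bar L-2T_I\le(L+t)/6$$

holds between quadratic forms on a subspace whose codimension is that number. By (3.5), $\pm(\bar L-L)\le t/3$ on a subspace of codimension at most $Cq^{-b}/t$. On the intersection we get $T_I-3L\le t$ or $L-3T_I\le t$, respectively. The min-max principle now shows that

$$\mathbb E\nu(t)\le CN^{2b+3/2}n^{-b}t^{-p}.$$

For $t<N/n$ we use $\nu(t)\le1/t$. Therefore

$$\mathbb E\|R\|_p^p=p\int_0^1t^{p-1}\,\mathbb E\nu(t)\,dt\le CN^{2b+3/2}n^{-b}\log n.$$

Choosing $\eta'$ small enough proves (3.4). □

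## 4. Estimating the sample errors

We start with a first moment bound. Its proof is a Lindeberg-type argument of the kind used for mixing sequences in Rio (2017).

**Proposition 4.** *Let $I$ be an interval of $n\ge2$ positive integers. Suppose $\|g\|_K\le1$ and $\langle g,Lg\rangle_K\le\mu$, where $\varepsilon\le\mu\le1$. If $\max\{0,1-1/b\}\le t\le1$, then*

$$\mathbb E\|(T_I-L)g\|_K\le C\varepsilon(\mu/\varepsilon)^{t/2},\tag{4.1}$$

*with an extra factor $\sqrt{\log n}$ when $(b,t)=(1,0)$.*

**Proof.** Put $\zeta_i=g(x_i)K_{x_i}-L_ig$. These vectors are centered and have norm at most $2$. Proposition 2 gives $\sum_{i\in I}\mathbb E\|\zeta_i\|_K^2\le Cn\mu$ and $\|(\mathbb ET_I-L)g\|_K\le C\varepsilon$.

Let $Y_1,Y_2,\dots$ be the sums of the $\zeta_i$ over consecutive pieces of length $q=\lceil n\varepsilon\rceil$. By Lemma 1 and the Cauchy–Schwarz inequality,

$$\sigma^2:=\sum_j\mathbb E\|Y_j\|_K^2\le Cn\sum_{l=1}^q\min\{\mu,l^{-b}\}.\tag{4.2}$$

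For $c>0$, the function $F(v)=(\|v\|_K^2+c^2)^{1/2}$ satisfies $\|\nabla F\|_K\le1$ and

$$F(v+Y)\le F(v)+\langle\nabla F(v),Y\rangle_K+\|Y\|_K^2/(2c).$$

Add the $Y_j$ of one parity in turn, and bound each linear term by Lemma 1. The expected norm of their sum is at most $c+\sigma^2/(2c)+30n\alpha(q)$. Since $\alpha(q)\le a\varepsilon$, optimizing $c$ gives

$$\mathbb E\|(T_I-L)g\|_K\le C(\sigma/n+\varepsilon).$$

If $b>1$, the sum in (4.2) is at most $C\mu^{1-1/b}$. By (2.1) this proves (4.1) for $t=1-1/b$, and hence for larger $t$. If $b\le1$, use $\min\{\mu,l^{-b}\}\le\mu^tl^{-b(1-t)}$. The sum is then at most $Cn\varepsilon^2(\mu/\varepsilon)^t$, with an extra factor $\log n$ when $(b,t)=(1,0)$. □

For the rest of this section we consider algorithm (1.6). Fix $\eta>0$ and put

$$\omega=9^Jn^{\eta+1/J}=m^{\eta+o(1)}.$$

We write $U\lesssim V$ if $U\le C\omega^cV$, where $c$ depends only on $b$.

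Let $1\le j\le k$. By Proposition 1, Proposition 4 applies to $\lambda_j^{1-u}g_j$ with $\mu=\lambda_{j-1}\le\omega\lambda_j$. Take $t=\min\{1,2-2u\}$ if $u\le u^*$. If $u>u^*$, which forces $b>1$, take $t=1-1/b$. As $\lambda_j\ge\varepsilon$, we obtain

$$\mathbb E\|\xi_j\|_K\lesssim\begin{cases}\varepsilon^u,&u\le u^*,\\ \lambda_j^{u-u^*}n^{-1/2},&u>u^*.\end{cases}\tag{4.3}$$

Let $G_i$ be the event that both $\|(T_i-3L)_+\|_p$ and $\|(L-3T_i)_+\|_p$ are at most $n^\eta\varepsilon$. Proposition 3, with $b\eta$ in place of $\eta$, gives $P(G_i^c)\le Cn^{-\eta}$.

**Proposition 5.** *Let $1\le j<J$. On $G_{j+1}\cap\dots\cap G_{J+1}$, with $U=L$, we have*

$$\|L^{1/2}B_j\|_{2p}^2\le\omega\varepsilon,\qquad\|B_jU^{1/2}\|_{2p}^2\le\omega\varepsilon,\qquad\|L^{1/2}B_jU^{1/2}\|_p\le\omega\varepsilon.\tag{4.4}$$

*If $G_j$ also occurs, the same holds with $U=T_j$.*

**Proof.** Call a positive operator $V$ *$c$-dominated* if $V\le cL+R$ for some $R\ge0$ with $\|R\|_p\le cn^\eta\varepsilon$. For such $V$, on $G_i$ we have

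$$A_iVA_i\le3cA_iT_iA_i+R',\qquad R'\ge0,\quad\|R'\|_p\le2cn^\eta\varepsilon.$$

Since $A_iT_iA_i\le T_i$, it follows that $A_iVA_i$ is $9c$-dominated. If moreover $i\ge J$, then $A_iT_iA_i$ has rank at most $n$ and norm at most $1/n$. Its Schatten $p$-norm is then at most $\varepsilon$, so $\|A_iVA_i\|_p\le5cn^\eta\varepsilon$.

Both choices of $U$ are $3$-dominated. Writing $B'=A_J\cdots A_{j+1}$, we conclude that

$$\|B'UB'^*\|_p\le\omega\varepsilon,\qquad\|A_{J+1}LA_{J+1}\|_p\le\omega\varepsilon.$$

Now $B_j=A_{J+1}B'$, and both factors are contractions. This gives the first two bounds, and Hölder's inequality for Schatten norms gives the third. □

The next estimate accounts for the advantage of (1.6). The centered part of $\xi_j$ may have norm $n^{-1/2}$, but it is nearly independent of $B_j$, and $L^{1/2}B_j$ is large in only a few directions.

**Proposition 6.** *Let $u>u^*$, $1\le j\le k$, $x\in X$ and $\bar\xi_j=\xi_j-\mathbb E\xi_j$. With probability at least $1-CJn^{-\eta}$,*

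$$|(B_j\bar\xi_j)(x)|\lesssim\varepsilon^u,\qquad\|L^{1/2}B_j\bar\xi_j\|_K\lesssim\varepsilon^r+n^{-1}.\tag{4.5}$$

**Proof.** The squares of the two quantities equal $\langle\bar\xi_j,M\bar\xi_j\rangle_K$, with $M=B_j^*(K_x\otimes K_x)B_j$ and $M=B_j^*LB_j$, respectively. In both cases $M\ge0$ and $\|M\|_2\le1$.

*Decoupling.* Let $G=G_{j+1}\cap\dots\cap G_{J+1}$. By (4.3) and Markov's inequality, there is an event $H$ determined by the block $I_j$, with $P(H^c)\le n^{-\eta}$, on which $\|\bar\xi_j\|_K^2\lesssim1/n$. Apply Lemma 1 to the Hilbert–Schmidt operators $1_H\,\bar\xi_j\otimes\bar\xi_j$ and $1_GM$. As $b>1$, we have $\alpha(n)/n\le an^{-2}$, so

$$\mathbb E\big[1_{G\cap H}\langle\bar\xi_j,M\bar\xi_j\rangle_K\big]\lesssim\mathbb E[1_G\Phi(M)]+n^{-2},\tag{4.6}$$

where $\Phi(M)=\operatorname{tr}\big(M\,\mathbb E[\bar\xi_j\otimes\bar\xi_j]\big)$.

Fix a value of $M$ arising on $G$. Put $w(x')=\langle K_{x'},MK_{x'}\rangle_K$, $g=\lambda_j^{1-u}g_j$ and $b'=b/(b-1)$. Apply Lemma 1 with exponents $(2b',2b',b)$ to the vectors $g(x_i)M^{1/2}K_{x_i}$. Since $\sum_{l<n}\alpha(l)^{1/b}\le C\log n$,

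$$\Phi(M)\lesssim\frac{\lambda_j^{2u-2}}n\max_{i\in I_j}\|g^2w\|_{L^{b'}(\rho_X^{(i)})}.\tag{4.7}$$

Below, integrals and function norms refer to $\rho_X^{(i)}$ with $i\in I_j$. Propositions 1 and 2 give $|g|\le1$ and $\int g^2\lesssim\lambda_j$.

*The error at a point.* Here $w\le1$ and $\int w\le\|B_jL^{1/2}\|^2+C\varepsilon\lesssim\varepsilon$. By (4.7) and (2.1),

$$\Phi(M)\lesssim\lambda_j^{2u-2}\varepsilon^{1-1/b}/n=\lambda_j^{2u-2}\varepsilon^2\le\varepsilon^{2u}.$$

*The error in $L^2$.* Here $M=Q^*Q$ with $Q=L^{1/2}B_j$, and $w\le\|M\|\le\omega\varepsilon$. Since $(b-1)/p+2/p=1$, Hölder's inequality and (4.4) give

$$\operatorname{tr}(M^bL)=\operatorname{tr}\big((QQ^*)^{b-1}QLQ^*\big)\le\|Q\|_{2p}^{2(b-1)}\|QL^{1/2}\|_p^2\le(\omega\varepsilon)^p.$$

Jensen's inequality gives $w(x')^b\le\langle K_{x'},M^bK_{x'}\rangle_K$. Hence

$$\int w^b\le\operatorname{tr}(M^bL)+\|M\|^b\|L_i-L\|_1\lesssim\varepsilon^p,$$

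that is, $\|w\|_{L^b}\lesssim1/n$.

If $b\ge2$, Hölder's inequality yields $\|g^2w\|_{L^{b'}}\le(\int g^2)^{1-2/b}\|w\|_{L^b}$. Because $\varepsilon\le\lambda_j\le1$,

$$\Phi(M)\lesssim\lambda_j^{2u-1-2/b}n^{-2}\le\max\{n^{-2},\varepsilon^{2u+1}\}.$$

If $1<b<2$, then $\|w\|_{L^{b'}}\le\|w\|_{L^b}^{b-1}\|w\|_\infty^{2-b}\lesssim\varepsilon^{2-1/b}$. Therefore $\Phi(M)\lesssim\lambda_j^{2u-2}\varepsilon^3\le\varepsilon^{2u+1}$.

Insert these bounds in (4.6), note that $n^{-2}\le\varepsilon^{2u}$, and apply Markov's inequality. □

## 5. Deriving the upper bounds

**Proof of Theorem 1.** Take $I=\{1,\dots,m\}$, $T=T_I$ and $\varepsilon=m^{-\gamma}$. Then $f_\rho-f_{\mathbf z,\lambda}=Af_\rho$, where $A=\lambda(T+\lambda)^{-1}$ for $\lambda>0$ and $A$ is the projection onto $\ker T$ for $\lambda=0$. In both cases $\|A\|\le1$ and $\|AT\|\le\varepsilon$.

Let $g=L^{u-1}1_{(\varepsilon,1]}(L)\varphi$. Then $\|g\|_K\le\varepsilon^{u-1}$ and $\|f_\rho-Lg\|_K\le\varepsilon^u$, so

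$$\|Af_\rho\|_K\le2\varepsilon^u+\|(L-T)g\|_K.$$

For $\mu\in\{1,\frac12,\frac14,\dots\}$ with $\mu>\varepsilon$, let $P_\mu=1_{(\mu/2,\mu]}(L)$. Applying Proposition 4 to each $P_\mu g$ after normalization gives

$$\mathbb E\|(L-T)g\|_K\le C\varepsilon^u\sum_\mu(\mu/\varepsilon)^{u-1+t/2}\|P_\mu\varphi\|_K.\tag{5.1}$$

If $u<\min\{1,u^*\}$, choose $\max\{0,1-1/b\}<t<\min\{1,2-2u\}$. The sum in (5.1) is then bounded.

If $b>1$ and $u\ge u^*$, choose $t=1-1/b$. The right side of (5.1) becomes $Cm^{-1/2}\sum_\mu\mu^{u-u^*}\|P_\mu\varphi\|_K$. This sum is bounded for $u>u^*$. For $u=u^*$ it is at most $C\sqrt{\log m}$, by the Cauchy–Schwarz inequality.

In the remaining case, $u=1$ and $b\le1$, apply Proposition 4 directly to $g$ with $\mu=1$ and $t=0$. □

**Proof of Theorem 2.** Fix $x\in X$. Outside an event of probability at most $CJ^2n^{-\eta}$, all the $G_i$ occur and the bounds (4.3) hold without the expectation. When $u>u^*$, we may also assume (4.5) for every $j\le k$.

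Call a vector *small* if its $K$-norm is $\lesssim\varepsilon^u$ and its $L^2_{\rho_X}$-norm is $\lesssim\varepsilon^r$. Its value at $x$ is then $\lesssim\varepsilon^u$ as well. By (4.4), $B_jv$ is small whenever $\|v\|_K\lesssim\varepsilon^u$.

Proposition 1 shows that $B_kh_k$ is small. If $u\le u^*$, then (4.3) shows that all the other terms of (2.2) are small too.

Now let $u>u^*$. Since $A_j=1-T_j(T_j+\lambda_j)^{-1}$, we can write

$$A_j\xi_j=\bar\xi_j+\mathbb E\xi_j-T_j^{1/2}v_j,\qquad v_j=T_j^{1/2}(T_j+\lambda_j)^{-1}\xi_j.$$

By Propositions 1 and 2, $\|\mathbb E\xi_j\|_K\le C\varepsilon\lambda_j^{u-1}\le C\varepsilon^u$. So $B_j\mathbb E\xi_j$ is small. Next, as $u-u^*-\frac12<0$,

$$\|v_j\|_K\le\lambda_j^{-1/2}\|\xi_j\|_K\lesssim\lambda_j^{u-u^*-1/2}\varepsilon^{u^*}\le\varepsilon^{u-1/2}.$$

Thus $B_jT_j^{1/2}v_j$ is small, by (4.4) with $U=T_j$. Finally, $B_j\bar\xi_j$ has $K$-norm $\lesssim n^{-1/2}$ and satisfies (4.5).

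In both cases, summing over $j\le k\le\omega$ gives

$$\|\hat f-f_\rho\|_K\lesssim\varepsilon^u+n^{-1/2},\qquad\|\hat f-f_\rho\|_{L^2_{\rho_X}}\lesssim\varepsilon^r+n^{-1},\qquad|\hat f(x)-f_\rho(x)|\lesssim\varepsilon^u.$$

Since $n=m^{1-o(1)}$ and $\omega=m^{\eta+o(1)}$ with $\eta$ arbitrary, the theorem follows. □

**Proof of the upper bound in Theorem 4(a).** Let $I$ consist of the last $\lfloor m/2\rfloor$ indices. The error $v=f_\rho-f_{\mathbf z,0}$ satisfies $T_Iv=0$. Hence

$$\|v\|_{L^2_{\rho_X}}^2=\langle v,(L-3T_I)v\rangle_K\le\|(L-3T_I)_+\|_p\,\|v\|_K^2.$$

Proposition 3, Theorem 1 and Markov's inequality give the power $\gamma/2+\min\{u\gamma,\frac12\}$. □

## 6. Deriving the lower bounds

In the examples, $X$ is finite with the discrete metric, and $K(x,x')=\langle\phi_x,\phi_{x'}\rangle$ for unit vectors $\phi_x$ spanning a Euclidean space. We identify this space with $\mathscr H_K$ and write $e_x$ for orthonormal vectors in it. The kernel condition holds because $a\ge2$.

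*Runs.* Consider a sequence that is constant on consecutive runs of length $q$, with iid values on different runs. Suppose one value has probability at least $1-\pi$. At lag $l\ge q$, past and future are independent. At lag $l<q$ they share at most one value, and an independent copy of that value differs from it with probability at most $2\pi$. So their joint law is within $2\pi1_{\{l<q\}}$ of the product law in total variation. These bounds dominate $\alpha(l)$, and they add when independent sequences are combined.

*Hiding a point.* Let $\{x_i'\}$ have common marginal $\rho'$, and let $*$ be a point with $\rho'(*)=0$. Put

$$q_*=\lceil m^{1/(b+1)}\rceil,\qquad\pi_*=q_*^{-b}/8\asymp m^{-\gamma},\qquad\rho_X=(1-\pi_*)\rho'+\pi_*\delta_*.$$

We can keep $*$ out of the sample in two ways.

1. Overwrite each run of length $q_*$ by $*$, independently with probability $\pi_*$. All marginals then equal $\rho_X$, and the bound on $\alpha(l)$ grows by at most $l^{-b}/4$. The point $*$ is absent from the sample with probability at least $1-\lceil m/q_*\rceil\pi_*\ge\frac34$.
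2. If the $x_i'$ are independent, keep them for $i\le m$ and sample independently from $\rho_X$ afterwards. Condition (1.3) holds because $2\pi_*\le m^{-\gamma}$.

**Proof of Theorem 3.** Let $X=\{o,*\}$, $\phi_x=e_x$ and $x_i'=o$. Hide $*$ in either way. Both functions $f_\rho=\pm\pi_*^ue_*$ satisfy (1.4), and they produce the same data when $*$ is absent. So for one of them, the error at $*$ is at least $\pi_*^u$ with probability at least $\frac38$. This gives the lower bound $cm^{-u\gamma}$ at a point and in $\|\cdot\|_K$, and $cm^{-r\gamma}$ in $L^2_{\rho_X}$.

The terms $m^{-1/2}$ and $m^{-1}$ are already present for iid samples, by a hypercube argument of Assouad's type. Let

$$X=\{o\}\cup\big(\{1,\dots,2m\}\times\{\pm1\}\big),\qquad\phi_o=e_o,\qquad\phi_x=(e_o+e_x)/\sqrt2\quad(x\ne o).$$

For $\sigma\in\{\pm1\}^{2m}$, put $\rho_X(j,\pm1)=(1\pm\sigma_j/2)/(4m)$ and

$$f_\rho=Le_o=\frac12\Big(e_o+\sum_{x\ne o}\rho_X(x)e_x\Big).$$

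Then (1.4) holds, and $f_\rho(x)=(1+\rho_X(x))/\sqrt8$ for $x\ne o$.

Draw $\sigma$ uniformly. Given the data, the signs of the unvisited pairs are independent and uniform, and there are at least $m$ such pairs. Changing $\sigma_j$ changes both $f_\rho(j,1)$ and $\langle f_\rho,e_{(j,1)}\rangle$ by a constant multiple of $1/m$. So, for either of these two families of numbers, any algorithm misses at least $m/2$ of them by at least $c/m$, with probability at least $\frac12$.

Each point $(j,1)$ has mass at least $1/(8m)$. The first family therefore gives an $L^2_{\rho_X}$-error of at least $c'/m$. The second gives a $K$-norm error of at least $c'm^{-1/2}$. In each case the bound holds for some fixed $\sigma$. □

**Proof of the lower bounds in Theorem 4.** For $r\le1+1/(2b)$, part (a) follows from Theorem 3. The construction below applies whenever $r\ge1$.

*The problem.* Choose an integer $q$ with $1\le q=o(m^{1/(b+1)})$, and put

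$$N=\lceil m/q\rceil,\qquad w=\frac1{8N},\qquad D=\lfloor Nq^{-b}\rfloor,\qquad\pi=Dw.$$

Then $D\to\infty$, $w\asymp q/m$, $\pi\asymp q^{-b}$ and $\pi\le q^{-b}/8$. Let $X=\{o,\bullet,*\}\cup S$ with $|S|=D$, and set

$$\phi_o=e_o,\qquad\phi_\bullet=e_\bullet,\qquad\phi_x=\frac{e_\bullet+e_x}{\sqrt2}\ \ (x\in S),\qquad\phi_*=\frac1{\sqrt D}\sum_{x\in S}e_x.$$

Let $\rho'$ give mass $w$ to each point of $S$, mass $\pi$ to $\bullet$, and mass $1-2\pi$ to $o$. Sample from $\rho'$ in runs of length $q$, and hide $*$ in the first way. Then $\alpha(l)\le l^{-b}$.

Define

$$F=3\pi e_\bullet+w\sum_{x\in S}e_x=\frac{2Le_\bullet}{1-\pi_*},\qquad f_\rho=\frac14e_o+\frac1{10}\pi^{u-1}F.$$

The vector $e_o$ is an eigenvector of $L$ with eigenvalue at least $\frac12$. Since $2(1-u)\le1$, Jensen's inequality gives

$$\|L^{1-u}e_\bullet\|\le\langle e_\bullet,Le_\bullet\rangle^{1-u}\le(3\pi/2)^{1-u}.$$

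So each of the two terms of $f_\rho$ is the image under $L^u$ of a vector of norm at most $\frac12$. Thus (1.4) holds.

*The event.* Let $\hat\rho$ be the empirical measure. Consider the event that $*$ is absent, at most $D/4$ points of $S$ are visited, and $\hat\rho(\bullet)\ge\pi/2$. The numbers of runs spent in $S$ and at $\bullet$ are binomial with mean $D/8\to\infty$. Hence this event has probability at least $\frac12$ for large $m$. We work on it from now on.

*The error.* Let $T=T_{\{1,\dots,m\}}$ and $\lambda>0$. Put $v=\lambda(T+\lambda)^{-1}F$ and $t_x=\hat\rho(x)/(\hat\rho(x)+2\lambda)$. Solving $(T+\lambda)v=\lambda F$ in coordinates gives

$$v_x=w-t_x(w+v_\bullet)\quad(x\in S),\qquad v_\bullet=\frac{\lambda\big(3\pi-w\sum_St_x\big)}{\hat\rho(\bullet)+\lambda+\lambda\sum_St_x}\in[0,6\lambda].$$

Suppose $\lambda\le w/6$. Then $\sum_Sv_x\ge Dw-2w\cdot D/4=Dw/2$. Therefore

$$(f_\rho-f_{\mathbf z,\lambda})(*)\ge\frac{\pi^{u-1}\sqrt D\,w}{20}=\frac{\pi^{u-1/2}w^{1/2}}{20}\ge c\,q^{1/2-\theta}m^{-1/2}.\tag{6.1}$$

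By continuity, (6.1) also holds for $\lambda=0$. If instead $\lambda>w/6$, then

$$(f_\rho-f_{\mathbf z,\lambda})(o)=\frac{\lambda}{4(\hat\rho(o)+\lambda)}\ge\frac{cq}m.\tag{6.2}$$

Recall that $\rho_X(*)\asymp m^{-\gamma}$ and $\rho_X(o)\ge\frac12$. With $q=1$, (6.1) shows that the $L^2_{\rho_X}$-error of the interpolant is at least $cm^{-(1+\gamma)/2}$. This completes part (a).

For part (b), (6.1) and (6.2) together give

$$\inf_{\lambda\ge0}\|f_{\mathbf z,\lambda}-f_\rho\|_{L^2_{\rho_X}}\ge c\min\big\{q^{1/2-\theta}m^{-(1+\gamma)/2},\ q/m\big\}.$$

The choice $q=\lceil m^{1/((b+1)(1+2\theta))}\rceil$ balances the two terms and proves (1.8). □

**Remark 3.** Taking $q=q_*=1$ and $\pi_*=1/(8m)$ makes the examples iid. An iid sequence satisfies (1.2) and (1.3) for every $b$. So for iid samples the optimal $L^2$ power is $\min\{r,1\}$, and interpolation attains it. At a point, however, (6.1) limits interpolation to the power $\frac12$ when $r>1$, while (1.6) attains $r-\frac12$. This bias becomes visible in $L^2$ once dependence or drift can hide a point of mass much larger than $1/m$.

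**Remark 4.** Up to logarithms, the lower bounds hold for one fixed kernel. Scale each of the feature sets above by $1/\log(2+\text{its cardinality})$, and place the sets in mutually orthogonal subspaces of $\ell^2$. Their union with $\{0\}$ is compact, and the linear kernel on it satisfies the kernel condition. Rescaling the targets to preserve (1.4) changes each lower bound by at most a power of $\log m$.
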